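# A sign argument for the convergence of a relaxed projection method with linesearch for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the weak convergence theorem of Suantai, Kesornprom, Pholasa, Cho and Cholamjiak for their two-step relaxed projection method in real Hilbert spaces. As in their work, the split feasibility problem is assumed to be solvable, and its sets are level sets of convex functions whose subdifferentials are nonempty and bounded on bounded sets. The proof follows the sign of one affine function: a step can increase the distance to a solution only if it crosses a hyperplane, and then one of the gradients in the linesearch vanishes. The same argument extends the range of the linesearch parameter from $0<\mu<1/4$ to $0<\mu<1/2$. For every $\mu>1/2$, we give a planar example in which the method cycles.

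## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. For nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem **(SFP)** of Censor and Elfving [5] is to

$$\text{find } x^*\in C \text{ with } Ax^*\in Q. \tag{1.1}$$

Byrne [3] solved it by the CQ-algorithm, which projects onto $C$ and $Q$ at every iteration.

Building on an idea of Fukushima [6], Yang [12] replaced these projections by explicit ones when

$$C=\{x\in H_1: c(x)\le 0\},\qquad Q=\{y\in H_2: q(y)\le 0\}, \tag{1.2}$$

with $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ convex and subdifferentiable. At an iterate $x_k$, one chooses $\xi_k\in\partial c(x_k)$ and $\zeta_k\in\partial q(Ax_k)$ and sets

$$
\begin{aligned}
C_k&=\{x\in H_1: c(x_k)+\langle \xi_k,x-x_k\rangle\le 0\},\\
Q_k&=\{y\in H_2: q(Ax_k)+\langle \zeta_k,y-Ax_k\rangle\le 0\}.
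\end{aligned}\tag{1.3}
$$

The definition of a subgradient gives $C\subset C_k$ and $Q\subset Q_k$. The search direction comes from the operator

$$\nabla F_k(x):=A^*(I-P_{Q_k})Ax. \tag{1.4}$$

The notation refers to $F_k(x)=\frac12\|(I-P_{Q_k})Ax\|^2$, but we use (1.4) only as a definition.

Qu and Xiu [10] and Gibali et al. [7] chose the stepsize by a linesearch, so that $\|A\|$ need not be known. For convex minimization, Bello Cruz and Nghia [2] analysed a forward-backward method with a linesearch on gradient differences, and Kankam et al. [8] studied a two-step version. In 2021, Suantai et al. [11] introduced a two-step method for the problem **(SFP)**, recalled below as Algorithm 3.1, and proved its weak convergence for $0<\mu<\frac14$.

The proof in [11] combines three estimates for each of the two steps. They come from the projection onto $C_k$, the firm nonexpansiveness of $I-P_{Q_k}$ and the convexity of $F_k$. The shortest route we know through earlier work is to adapt the computation in [2, Proposition 4.1] to each step. That route still needs $F_k$ to be convex with gradient (1.4), and it applies the gradient inequality twice per step.

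In this paper, we replace these estimates by the inspection of a sign. Since $Q_k$ is a half-space or the whole space, $\nabla F_k$ is a fixed vector multiplied by the positive part of an affine function. The projection inequality then yields a single estimate, (3.6), from which both Fejér monotonicity and asymptotic feasibility follow. The half-space formula itself is classical, and Cegielski et al. [4, Lemma 2.14] use the same affine function to construct outer approximations. Our contribution is its use in the analysis of the linesearch.

## 2. Preliminaries

We write $t^+=\max\{t,0\}$, use $\rightharpoonup$ for weak convergence, and denote the set of weak cluster points of $\{x_k\}$ by $\omega_w(x_k)$. Let $H$ be a real Hilbert space.

A subdifferentiable function $f:H\to\mathbb R$ is weakly lower semicontinuous. Indeed, if $u_n\rightharpoonup u$ and $g\in\partial f(u)$, then $f(u_n)\ge f(u)+\langle g,u_n-u\rangle\to f(u)$.

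We need two textbook lemmas.

**Lemma 2.1.** [1] *Let $D\subset H$ be nonempty, closed and convex, and let $x\in H$.*

(1) *For every $z\in D$, we have $\langle x-P_Dx,\,P_Dx-z\rangle\ge 0$.*

(2) *If $D=\{y:\langle e,y\rangle\le\beta\}$ with $\|e\|=1$, then $x-P_Dx=(\langle e,x\rangle-\beta)^+e$.*

**Lemma 2.2.** (Opial [9]; see also [1]) *Let $S\subset H$ be nonempty. If $\lim_{k\to\infty}\|x_k-z\|$ exists for every $z\in S$ and $\omega_w(x_k)\subset S$, then $\{x_k\}$ has a weak limit in $S$.*

## 3. Main results

Throughout this section, we work under the hypotheses of [11]:

- $C$ and $Q$ are given by (1.2), with $c$ and $q$ convex and subdifferentiable;
- $\partial c$ and $\partial q$ are bounded on bounded sets;
- the solution set $S$ of the problem **(SFP)** is nonempty.

**Algorithm 3.1.** [11] Fix $\gamma>0$, $\ell\in(0,1)$, $\mu>0$ and $x_1\in H_1$. For $k\ge1$, set

$$y_k=P_{C_k}(x_k-\alpha_k\nabla F_k(x_k)), \tag{3.1}$$

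$$x_{k+1}=P_{C_k}(y_k-\alpha_k\nabla F_k(y_k)), \tag{3.2}$$

where $\alpha_k$ is the first of the numbers $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which the resulting points satisfy

$$
\begin{aligned}
&\alpha_k\max\{\|\nabla F_k(x_k)-\nabla F_k(y_k)\|,\ \|\nabla F_k(y_k)-\nabla F_k(x_{k+1})\|\}\\
&\qquad\le\mu(\|x_k-y_k\|+\|y_k-x_{k+1}\|).
\end{aligned}\tag{3.3}
$$

We first write $\nabla F_k$ explicitly. If $\zeta_k\ne0$, put

$$h_k(u)=\frac{q(Ax_k)+\langle\zeta_k,Au-Ax_k\rangle}{\|\zeta_k\|},\qquad w_k=\frac{A^*\zeta_k}{\|\zeta_k\|}.$$

If $\zeta_k=0$, then $Q_k\neq\emptyset$ forces $q(Ax_k)\le0$ and $Q_k=H_2$, and we put $h_k=0$ and $w_k=0$. In both cases, the definitions and Lemma 2.1 (2) give, for all $u,v\in H_1$ and $z\in S$,

$$\nabla F_k(u)=h_k(u)^+w_k,\qquad h_k(u)-h_k(v)=\langle w_k,u-v\rangle,\qquad \|w_k\|\le\|A\|, \tag{3.4}$$

$$h_k(z)\le0,\qquad q(Ax_k)\le\|\zeta_k\|\,h_k(x_k)^+. \tag{3.5}$$

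**Lemma 3.2.** *The linesearch terminates, and there is $\alpha>0$ such that $\alpha_k\ge\alpha$ for all $k$.*

*Proof.* By (3.4), $\nabla F_k$ is $\|A\|^2$-Lipschitz. Choose an integer $m\ge0$ with $\gamma\ell^m\|A\|^2\le\mu$. Then the trial value $\alpha=\gamma\ell^m$ passes the test (3.3) for every $k$. $\square$

The following is the main theorem of [11].

**Theorem 3.3.** *If $0<\mu<\frac14$, then the iterates $x_k$ of Algorithm 3.1 converge weakly to an element of $S$.*

*Proof.* Fix $z\in S$, and put $a_k=\|x_k-y_k\|$ and $b_k=\|y_k-x_{k+1}\|$. Let $(u,v)$ be either of the steps $(x_k,y_k)$ and $(y_k,x_{k+1})$, so that $v=P_{C_k}(u-\alpha_kh_k(u)^+w_k)$. Since $z\in C_k$ and $h_k(z)\le0$, Lemma 2.1 (1) gives

$$\langle u-v,v-z\rangle\ \ge\ \alpha_kh_k(u)^+\langle w_k,v-z\rangle\ \ge\ \alpha_k\,h_k(u)^+\,h_k(v). \tag{3.6}$$

The right side is nonnegative unless $h_k(u)>0>h_k(v)$, in which case we say that the step *crosses*. For a crossing step, $\nabla F_k(v)=0$, so (3.3) and (3.4) give

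$$\alpha_kh_k(u)\|w_k\|\le\mu(a_k+b_k),\qquad |h_k(v)|\le h_k(u)-h_k(v)\le\|w_k\|\|u-v\|.$$

Thus every step, crossing or not, satisfies

$$\langle u-v,v-z\rangle\ge-\mu(a_k+b_k)\|u-v\|. \tag{3.7}$$

Summing the identity $\|u-z\|^2-\|v-z\|^2=\|u-v\|^2+2\langle u-v,v-z\rangle$ over the two steps, we obtain

$$\|x_k-z\|^2-\|x_{k+1}-z\|^2\ge a_k^2+b_k^2-2\mu(a_k+b_k)^2\ge(1-4\mu)(a_k^2+b_k^2). \tag{3.8}$$

Hence $\|x_k-z\|$ converges and $a_k\to0$. In particular, $\{x_k\}$ and $\{y_k\}$ are bounded, and so are $\{\xi_k\}$ and $\{\zeta_k\}$.

By (3.4), both $h_k(x_k)$ and $h_k(y_k)$ are at least $r_k:=h_k(x_k)-\|A\|a_k$. Whenever $r_k>0$, inequality (3.6) for the first step gives $\alpha r_k^2\le a_k\|y_k-z\|$. Therefore $r_k^+\to0$, and so $h_k(x_k)^+\to0$. From $y_k\in C_k$ and (3.5), we now have

$$c(x_k)\le\|\xi_k\|a_k\to0,\qquad q(Ax_k)\le\|\zeta_k\|h_k(x_k)^+\to0.$$

If $x_{k_n}\rightharpoonup x^*$, then $Ax_{k_n}\rightharpoonup Ax^*$, and weak lower semicontinuity yields $c(x^*)\le0$ and $q(Ax^*)\le0$. Thus $\omega_w(x_k)\subset S$, and Lemma 2.2 applies. $\square$

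The proof of the theorem of [11] is now complete. Keeping track of which step crosses doubles the range of $\mu$.

**Theorem 3.4.** *Under the hypotheses of this section, the conclusion of Theorem 3.3 holds for $0<\mu<\frac12$.*

*Proof.* A step that does not cross has $\langle u-v,v-z\rangle\ge0$. At most one step crosses, since $h_k(y_k)$ cannot be both negative and positive.

If the first step crosses, then $\nabla F_k(y_k)=0$ and $y_k\in C_k$, so $b_k=0$. If the second step crosses, then Lemma 2.1 (1) with the point $y_k\in C_k$ gives $b_k^2\le\alpha_k\langle\nabla F_k(y_k),y_k-x_{k+1}\rangle$. Hence

$$b_k\le\alpha_k\|\nabla F_k(y_k)\|\le\mu(a_k+b_k),$$

and so $b_k\le a_k$. In either case, the right side of (3.7) for the crossing step is at least $-\mu(a_k^2+b_k^2)$. Thus (3.8) improves to

$$\|x_k-z\|^2-\|x_{k+1}-z\|^2\ge(1-2\mu)(a_k^2+b_k^2).$$

The argument after (3.8) is unchanged. $\square$

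**Remark 3.5.** The backtracking bound and the passage to weak limits are standard; compare [7, 10, 11]. The simplification is that (3.6) and its sign replace the six estimates (3.8)–(3.13) of [11], with no function values or residual terms to carry through the summation. The argument relies on the form (1.3) of $Q_k$, which is part of Algorithm 3.1. It does not cover variants that project onto a general convex set $Q$.

## 4. Numerical example

In this section, we show by an exact computation that the constant $\frac12$ in Theorem 3.4 cannot be increased.

**Example 4.1.** Let $\mu>\frac12$, and choose $t>0$ so large that

$$\frac{\sqrt{(t+1)^2+1}}{2t+1}\le\mu. \tag{4.1}$$

Take $H_1=H_2=\mathbb R^2$, $A=I$ and

$$c(s_1,s_2)=t|s_1|+s_2,\qquad q(s_1,s_2)=(t+1)|s_1|-s_2.$$

These functions are convex and Lipschitz, and $S=\{0\}$. Start at $x_1=(1,t)$. Then $\xi_1=(t,1)$, $\zeta_1=(t+1,-1)$ and

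$$C_1=\{s:\langle\xi_1,s\rangle\le0\},\qquad Q_1=\{s:\langle\zeta_1,s\rangle\le0\},\qquad \nabla F_1(x_1)=\frac{\zeta_1}{\|\zeta_1\|^2}.$$

Put $\lambda=2/(2t+1)$ and $\gamma=\lambda\|\zeta_1\|^2$, and take any $\ell\in(0,1)$. Since $\lambda(\xi_1+\zeta_1)=(2,0)$, the first trial stepsize gives

$$x_1-\gamma\nabla F_1(x_1)=x_1-\lambda\zeta_1=(-1,t)+\lambda\xi_1.$$

The vector $(-1,t)$ is orthogonal to $\xi_1$, so $y_1=(-1,t)$. This point lies in $Q_1$, so $\nabla F_1(y_1)=0$ and $x_2=y_1$. The test (3.3) reads $\lambda\|\zeta_1\|\le2\mu$, which is (4.1), and the trial is accepted.

Both $c$ and $q$ are even in $s_1$, so the reflected computation gives $x_3=x_1$. The iterates therefore alternate between $(1,t)$ and $(-1,t)$ and do not converge.

## 5. Conclusions

We have proved the convergence theorem of Suantai et al. [11] under its original hypotheses, using only the projection inequality, the formula for the projection onto a half-space and Opial's lemma. The linesearch inequality is needed only for a step that crosses a hyperplane, and at most one step per iteration does so. This gives weak convergence for $0<\mu<\frac12$, while convergence can fail for every $\mu>\frac12$. We make no claim about $\mu=\frac12$.

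## References

1. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

2. J. Y. Bello Cruz, T. T. A. Nghia, On the convergence of the forward-backward splitting method with linesearches, *Optim. Methods Softw.*, **31** (2016), 1209–1238. Numbering as in arXiv:1501.02501.

3. C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Probl.*, **18** (2002), 441–453.

4. A. Cegielski, A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem, arXiv:1908.07398, 2019.

5. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, **8** (1994), 221–239.

6. M. Fukushima, A relaxed projection method for variational inequalities, *Math. Program.*, **35** (1986), 58–70.

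7. A. Gibali, L. W. Liu, Y. C. Tang, Note on the modified relaxation CQ algorithm for the split feasibility problem, *Optim. Lett.*, **12** (2018), 817–830.

8. K. Kankam, N. Pholasa, P. Cholamjiak, On convergence and complexity of the modified forward-backward method involving new linesearches for convex minimization, *Math. Methods Appl. Sci.*, **42** (2019), 1352–1362.

9. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591–597.

10. B. Qu, N. H. Xiu, A note on the CQ algorithm for the split feasibility problem, *Inverse Probl.*, **21** (2005), 1655–1665.

11. S. Suantai, S. Kesornprom, N. Pholasa, Y. J. Cho, P. Cholamjiak, A relaxed projection method using a new linesearch for the split feasibility problem, *AIMS Math.*, **6** (2021), 2690–2703.

12. Q. Z. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Probl.*, **20** (2004), 1261–1266.
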